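\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dmin}{\Delta_{\min}}

\title{A Short Proof of the Gap-Dependent Bounds\\ for Federated $Q$-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the gap-dependent regret and communication bounds of Zhang, Zheng and Xue (2025) for federated $Q$-learning in tabular episodic Markov decision processes (MDPs). The regret bound follows from one telescoping inequality for a truncated value error, with no peeling and no auxiliary weight sequences. The communication bound follows because a round triggered by a heavily visited state-action-step triple lasts a fixed fraction of the time already elapsed. Optimism, which the original proof imports, is obtained by summation by parts. The algorithm and assumptions are unchanged, and both bounds improve. The regret bound is smaller by a factor of the horizon $H$, and the bound on communication rounds no longer involves the smallest visiting probability of the optimal policy.
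\end{abstract}

\section{Introduction}

In federated reinforcement learning (FRL), $M$ agents explore copies of one MDP and pool what they learn through a central server. The aim is to keep both the regret and the number of communication rounds small. We consider tabular MDPs with $S$ states, $A$ actions and $H$ steps per episode, and write $T$ for the average number of steps per agent.

\citet{zheng2024} introduced FedQ-Hoeffding, a federated form of the optimistic $Q$-learning of \citet{jin2018}. In the worst case it has regret $\tilde O(\sqrt{MH^4SAT})$ and uses $O(MH^3SA\log T)$ rounds. \citet{zhang2025a} proved two theorems showing that it does much better when every nonzero suboptimality gap is at least $\dmin$. With $\iota_1=\log(MSAT)$, their Theorem 3.1 bounds the expected regret by
\begin{equation}\label{oldregret}
O\left(\frac{H^6SA\iota_1}{\dmin}+M\sqrt{H^7}SA\sqrt{\iota_1}+MH^5SA\right).
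\end{equation}
Their Theorem 3.3 concerns MDPs with an essentially unique optimal policy. With probability at least $1-p$, it bounds the number of rounds by
\begin{equation}\label{oldcost}
\begin{aligned}
O\bigg(&MH^3SA\log(MH^2\iota_0)+H^3SA\log\frac{H^5SA}{\dmin^2}\\
&+H^3S\log\frac{MH^9SA\iota_0}{\dmin^2C_{st}}+H^2\log\frac{T}{HSA}\bigg).
\end{aligned}
\end{equation}
Here $\iota_0=\log(MSAT/p)$, and $C_{st}$ is the smallest positive probability with which the optimal policy visits a state-step pair.

The proofs are long; Table~\ref{tab} lists their ingredients. Later work matches the communication bound with another algorithm \citep{zhang2025b} and refines the single-agent regret analysis \citep{zhang2025c,zhang2026}. The refined analysis avoids peeling, but it keeps the recursively defined weights and adds an induction on weighted visit counts. This raises the following question:
\begin{center}
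\textit{Can both gap-dependent bounds be derived directly from the update rule, without this machinery?}
\end{center}

\begin{table}[t]
\caption{Comparison of the two proofs}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.11\textwidth}p{0.49\textwidth}p{0.33\textwidth}@{}}
\toprule
Step & \citet{zhang2025a} & This paper\\
\midrule
Optimism & Imported from the round-wise approximation argument of \citet{zheng2024} & Summation by parts\\
Regret & Error bounds for arbitrary weight sequences, recursively defined weights, a rearrangement lemma and dyadic peeling & One scalar recursion\\
Rounds & Sharp concentration of visit counts, simultaneous growth over all states and four trigger types & Factor-two concentration, growth of elapsed time and three trigger types\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Summary of Our Contributions.} We prove both theorems in a stronger form. Beyond the Bellman equations and elementary inequalities, the only result used without proof is the Azuma--Hoeffding inequality.

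\textbf{Gap-Dependent Regret (Theorem~\ref{thm:regret}).} We obtain $O(H^5SA\iota_1/\dmin+MH^4SA)$, which implies \eqref{oldregret}. The same lines give a bound in terms of the individual gaps.

\textbf{Gap-Dependent Communication Cost (Theorem~\ref{thm:cost}).} We obtain \eqref{oldcost} with its third term deleted.

\textbf{Technical Novelty and Contributions.} Three observations shorten the argument.

(a) We count the value error at step $h$ only above a threshold that decreases linearly in $h$. This truncation is convex, so it passes through the averaging in the $Q$-update. The gaps of all $H$ steps then appear in one telescoping sum (Lemma~\ref{lem:gaps}). The device is a convex variant of the clipping trick of \citet{simchowitz2019}.

(b) To count the late rounds, it is unnecessary to show that the visit counts of all states grow together. The triple that ends such a round already shows that the elapsed time grows by a factor $1+\Omega(H^{-2})$ (Section~\ref{sec:count}).

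(c) The server's averaging weights are not predictable, which obstructs a direct martingale argument. They are monotone, however, so the weighted noise is a nonnegative combination of unweighted martingale sums (Lemma~\ref{lem:optimism}).

Appendix~\ref{app:related} records which other steps come from earlier work.

\section{Background and Problem Formulation}

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Logarithms are natural. Inside $O(\cdot)$, a logarithm smaller than $1$ is read as $1$.

\textbf{Tabular Episodic MDP.} There are $S$ states, $A$ actions, transition kernels $\mathbb P_h(\cdot\mid s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. An episode starts from a state $s_1$, which an adversary may choose. At step $h$ the agent plays $a_h$, earns $r_h(s_h,a_h)$ and moves to $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$.

\textbf{Policies and Value Functions.} Let $V_h^\pi(s)$ be the expected reward that policy $\pi$ collects in steps $h,\dots,H$ from $s_h=s$. The optimal values lie in $[0,H]$ and satisfy
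\[
Q_h^\star(s,a)=r_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,a)}V_{h+1}^\star(s'),\qquad
V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V_{H+1}^\star=0.
\]
For a \emph{triple} $x=(s,a,h)$ we abbreviate $r(x)=r_h(s,a)$, $Q^\star(x)=Q_h^\star(s,a)$, and so on.

\textbf{Suboptimality Gap.} The gap of $x=(s,a,h)$ is $\Delta(x)=V_h^\star(s)-Q^\star(x)\in[0,H]$. The action $a$ is \emph{suboptimal} at $(s,h)$ if $\Delta(x)>0$, and \emph{optimal} otherwise. As usual, we assume that some gap is positive, and $\dmin$ denotes the smallest positive gap.

\subsection{The Federated RL Framework}

Each of the $M$ agents plays at least one episode, and every episode that is begun is completed. Given everything that has happened so far at all agents, each next state is drawn from the transition kernel. The agents may run at different speeds, and together they take $MT$ steps. If agent $m$ starts its $u$-th episode at $s_1^{m,u}$ and uses policy $\pi^{m,u}$, then
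\[
\mathrm{Regret}(T)=\sum_{m,u}\big(V_1^\star-V_1^{\pi^{m,u}}\big)(s_1^{m,u}).
\]
The communication cost is the number of scalars exchanged with the server. For $M=1$, the global switching cost is the number of times the policy changes between consecutive episodes.

\section{Performance Guarantees}

\subsection{FedQ-Hoeffding Algorithm}

We describe the algorithm of \citet{zheng2024} with the parameters of \citet{zhang2025a}. It takes a step budget $T_0\ge1$ and a confidence level $\delta\in(0,1)$. Fix a constant $c_b\ge2$ and put
\begin{gather*}
\kappa=H(H+1),\qquad T_1=(1+1/\kappa)T_0+MHSA,\qquad \iota=\log(2SAHT_1/\delta),\\
b_t=c_b\sqrt{\frac{H^3\iota}{t}},\qquad \eta_t=\frac{H+1}{H+t},\qquad \eta_i^t=\eta_i\prod_{j=i+1}^t(1-\eta_j).
\end{gather*}
The algorithm runs in rounds $k=1,\dots,K$, and opens a new round as long as fewer than $T_0$ steps have been taken in total.

\textbf{Notations.} Let $N^k(x)$ and $n^k(x)$ count the visits of all agents to $x$ before and during round $k$. Number the visits to $x$ by round, then by agent, then by episode. With $x$ understood, the $i$-th visit occurs in round $k_i$ and leads to the state $s_i'$.

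\textbf{Coordinated Exploration.} The server holds an estimate $Q^k$, starting from $Q^1\equiv H$. It sets $V_h^k(s)=\min\{H,\max_aQ_h^k(s,a)\}$ and $V_{H+1}^k=0$. In round $k$ all agents follow the same deterministic policy, which is greedy for $Q^k$. The round ends once some agent has visited some triple $x$
\[
c^k(x)=\max\left\{1,\left\lfloor \frac{N^k(x)}{M\kappa}\right\rfloor\right\}
\]
times within the round. We then say that $x$ \emph{triggers} the round. No agent exceeds any of these thresholds. A round costs $O(MHS)$ scalars of communication.

\textbf{Updates of Estimated Value Functions.} With $N=N^k(x)$ and $N'=N^{k+1}(x)$, the server sets
\begin{equation}\label{update}
Q^{k+1}(x)=Q^k(x)\prod_{t=N+1}^{N'}(1-\eta_t)+\sum_{i=N+1}^{N'}\eta_i^{N'}\big(r(x)+v_i+b_i\big),
\end{equation}
where the targets $v_i$ are chosen as follows.

\textbf{Case 1:} $N<2M\kappa$. Here $v_i=V_{h+1}^k(s_i')$. Each agent visits $x$ at most once in the round.

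\textbf{Case 2:} $N\ge2M\kappa$. Here every $v_i$ is the mean of $V_{h+1}^k(s_j')$ over $N<j\le N'$.

The thresholds give
\begin{equation}\label{counts}
n^k(x)\le M\quad\text{in Case 1},\qquad n^k(x)\le N^k(x)/\kappa\quad\text{in Case 2}.
\end{equation}
Applying \eqref{counts} to the last round shows that $T_0\le MT\le T_1$. Since $T\ge H$, we also have $T_1\le3MSAT$, and so $\iota=O(\log(MSAT/\delta))$.

\subsection{Gap-Dependent Regret}

\begin{theorem}\label{thm:regret}
Let $\iota_1=\log(MSAT)$. FedQ-Hoeffding with $\delta=1/T_1$ satisfies
\[
\mathbb E\,\mathrm{Regret}(T)\le O\left(\sum_x\frac{H^3\iota_1}{\Delta(x)+\dmin/H}+MH^4SA\right)
\le O\left(\frac{H^5SA\iota_1}{\dmin}+MH^4SA\right).
\]
\end{theorem}

The proof is in Section~\ref{sec:regret}. Compared with \eqref{oldregret}, the first and last terms are smaller by a factor $H$, and the middle term is absent.

\subsection{Gap-Dependent Communication Cost}

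For the second theorem we adopt the assumptions of \citet{zhang2025a}.

(I) \textbf{Full synchronization.} There is no latency, and the agents play their episodes in lockstep.

(II) \textbf{Random initialization.} Initial states are drawn from one fixed distribution, independently of the past.

\begin{definition}\label{def:gmdp}
An MDP is a \emph{G-MDP} if (a) all optimal policies visit each pair $(s,h)$ with the same probability, and (b) the optimal action at $(s,h)$ is unique whenever this probability is positive.
\end{definition}

\begin{theorem}\label{thm:cost}
Let $p\in(0,1)$ and $\iota_0=\log(MSAT/p)$. Assume \textup{(I)} and \textup{(II)}, and run FedQ-Hoeffding with $\delta=p/5$ on a G-MDP. With probability at least $1-p$,
\begin{equation}\label{newcost}
K\le O\left(MH^3SA\log\iota_0+H^3SA\log\frac{H^5SA}{\dmin^2}+H^2\log\frac{T}{HSA}\right).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:cost}. The bound implies \eqref{oldcost} term by term, and the total communication cost is $O(MHSK)$. Since the policy changes only between rounds, we also recover the switching cost bound of \citet{zhang2025a}, now without $C_{st}$.

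\begin{corollary}
In the setting of Theorem~\ref{thm:cost} with $M=1$, the global switching cost is, with probability at least $1-p$,
\[
O\left(H^3SA\log\frac{H^5SA\iota_0}{\dmin^2}+H^2\log\frac{T}{HSA}\right).
\]
\end{corollary}

\section{Bounding the Regret}\label{sec:regret}

Fix $x=(s,a,h)$ and a round $k$ with $N=N^k(x)\ge1$. Take the sequence $\eta_1^N,\dots,\eta_N^N$ and, for each earlier Case 2 round, replace the entries belonging to that round by their mean. Call the result $w_1^k,\dots,w_N^k$. Because $\eta_1=1$, unrolling \eqref{update} gives
\begin{equation}\label{unroll}
Q^k(x)=r(x)+\sum_{i=1}^Nw_i^kV_{h+1}^{k_i}(s_i')+\sum_{i=1}^N\eta_i^Nb_i.
\end{equation}
We need two facts about this formula. Both are proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:weights}
The weights have the following properties.
\begin{itemize}
\item[(a)] $0\le w_1^k\le\dots\le w_N^k\le(H+1)/N$ and $\sum_{i=1}^Nw_i^k=1$.
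\item[(b)] For each visit $i$, we have $\sum_kn^k(x)\,w_i^k\le e^{2/H}$, where the sum is over the rounds $k>k_i$ in which $x$ is in Case 2.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:optimism}
On an event $\mathcal G$ of probability at least $1-\delta$, we have $V_h^k\ge V_h^\star$ for all $h,k$, and
\[
Q^k(x)-Q^\star(x)\le\sum_{i=1}^Nw_i^k\big(V_{h+1}^{k_i}-V_{h+1}^\star\big)(s_i')+3b_N
\]
for all $x=(s,a,h)$ and $k$ with $N=N^k(x)\ge1$.
\end{lemma}

Both theorems rest on a bound for $G=\sum_x\Delta(x)N^{K+1}(x)$, the sum of the gaps of all actions played.

\begin{lemma}\label{lem:gaps}
On the event $\mathcal G$,
\[
G\le\Gamma:=2000c_b^2\left(\sum_x\frac{H^3\iota}{\Delta(x)+\dmin/H}+MH^4SA\right).
\]
\end{lemma}

\begin{proof}
For $h\in[H+1]$, define the thresholds and the truncated errors
\[
\epsilon_h=\frac{H+1-h}{2H}\,\dmin,\qquad f_h^k(s)=\big(V_h^k(s)-V_h^\star(s)-\epsilon_h\big)_+ .
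\]
Let $F_h$ be the sum of $f_h^k(s_h)$ over all episodes of all agents, where $k$ is the round of the episode. Note that $F_{H+1}=0$. Let $G_h$ be the part of $G$ incurred at step $h$.

Consider a visit to $x=(s,a,h)$ in round $k$. We claim that
\begin{equation}\label{key}
f_h^k(s)+\tfrac14\Delta(x)\le\big(V_h^k(s)-Q^\star(x)-\epsilon_h-\tfrac14\Delta(x)\big)_+ .
\end{equation}
If $\Delta(x)=0$, the two sides are equal. Otherwise $\epsilon_h\le\Delta(x)/2$, so the right side is at least $V_h^k(s)-V_h^\star(s)+\Delta(x)/4$. This is at least the left side because $V_h^k\ge V_h^\star$.

In Case 1, bound the right side of \eqref{key} by $H$. By \eqref{counts}, there are at most $2M\kappa+M\le5MH^2$ such visits to $x$.

In Case 2, put $\gamma_x=\dmin/(2H)+\Delta(x)/4$, so that $\epsilon_h+\Delta(x)/4=\epsilon_{h+1}+\gamma_x$. The policy is greedy, so $V_h^k(s)\le Q^k(x)$. By Lemma~\ref{lem:optimism}, $\sum_iw_i^k=1$ and the subadditivity of $y\mapsto y_+$, the right side of \eqref{key} is at most
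\[
\sum_{i\le N^k(x)}w_i^kf_{h+1}^{k_i}(s_i')+\big(3b_{N^k(x)}-\gamma_x\big)_+ .
\]
Sum this over the Case 2 visits to $x$. By Lemma~\ref{lem:weights}(b), the first terms add up to at most $e^{2/H}\sum_if_{h+1}^{k_i}(s_i')$. If the $t$-th visit falls in a Case 2 round $k$, then $t\le\frac32N^k(x)$ by \eqref{counts}, and so $3b_{N^k(x)}\le4b_t$. The second terms therefore add up to at most
\[
\sum_{t\ge1}(4b_t-\gamma_x)_+\le\int_0^\infty\Big(\frac{4b_1}{\sqrt t}-\gamma_x\Big)_+dt=\frac{16b_1^2}{\gamma_x}.
\]

Each episode visits exactly one triple at step $h$. Summing over these triples gives
\begin{equation}\label{recursion}
F_h+\tfrac14G_h\le e^{2/H}F_{h+1}+\sum_{x\text{ at step }h}\left(\frac{16b_1^2}{\gamma_x}+5MH^3\right).
\end{equation}
Multiply \eqref{recursion} by $e^{2(h-1)/H}\in[1,e^2]$ and sum over $h\in[H]$. The $F$ terms telescope to $F_1\ge0$ on the left, so
\[
G\le4e^2\sum_x\left(\frac{16b_1^2}{\gamma_x}+5MH^3\right)\le\Gamma.\qedhere
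\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Along an episode played with a deterministic policy $\pi$, the Bellman equations give
\[
(V_h^\star-V_h^\pi)(s_h)=\Delta(s_h,a_h,h)+\mathbb E\big[(V_{h+1}^\star-V_{h+1}^\pi)(s_{h+1})\mid s_h,a_h\big].
\]
The regret of an episode is thus the conditional expectation, at its start, of the sum of the gaps along it. Hence $\mathbb E\,\mathrm{Regret}(T)=\mathbb E\,G$. Since $G\le HT_1$ always, Lemma~\ref{lem:gaps} with $\delta=1/T_1$ gives $\mathbb E\,G\le\Gamma+H$. For this $\delta$ we have $\iota=O(\iota_1)$.
\end{proof}

\section{Bounding the Communication Cost}\label{sec:cost}

Throughout this section the assumptions of Theorem~\ref{thm:cost} are in force.

\subsection{Bounding the Number of Visits}

Every agent plays episodes $u=1,\dots,T/H$. Let $P_u(x)$ be the probability that an agent visits $x$ in episode $u$, given the first $u-1$ episodes of all agents. By (I) and (II), it is the same for every agent. For an interval $I$ of episodes, put $P_I(x)=\sum_{u\in I}P_u(x)$, and let $X_I^m(x)$ count the visits of agent $m$ to $x$ during $I$. Fix a deterministic optimal policy $\pi^\star$, and let $P^\star(x)$ be the probability that it visits $x$ in one episode.

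\begin{lemma}\label{lem:visits}
Let $L=5\iota$ and $D=2\Gamma/\dmin+L$. With probability at least $1-2\delta$, for every triple $x$, agent $m$ and interval $I\subseteq[T/H]$,
\begin{gather}
X_I^m(x)\le2P_I(x)+L,\qquad P_I(x)\le2X_I^m(x)+L,\label{chernoff}\\
\big|P_I(x)-|I|\,P^\star(x)\big|\le D.\label{drift}
\end{gather}
\end{lemma}

Here \eqref{chernoff} is a Chernoff bound, and \eqref{drift} holds because an agent follows $\pi^\star$ until it plays a suboptimal action. The proof is in Appendix~\ref{app:visits}.

\subsection{Proof of Theorem~\ref{thm:cost}}\label{sec:count}

We work on the event of Lemma~\ref{lem:visits} and use one counting principle three times. Suppose that a nondecreasing quantity starts each of certain rounds in $[\alpha,\beta]$, where $\alpha>0$, and grows in each of them by a factor of at least $1+1/\rho$, where $\rho\ge1$. Then there are at most $1+2\rho\log(\beta/\alpha)$ such rounds.

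For round $k$, let $I$ be its interval of episodes, choose a triple $x$ that triggers it, and write $c=c^k(x)$. Some agent visits $x$ exactly $c$ times during $I$, so \eqref{chernoff} gives
\begin{equation}\label{trigger}
P_I(x)\ge(c-L)/2 .
\end{equation}
The rescaled count $z^k(x)=1+N^k(x)/(M\kappa)$ is nondecreasing in $k$ and satisfies $c\le z^k(x)\le3c$. We classify the round by the size of $c$.

\textbf{Type-I Trigger:} $c<6L$. Here $z^k(x)\in[1,18L]$, and the round increases it by at least $c/(M\kappa)\ge z^k(x)/(3M\kappa)$. Each triple therefore accounts for at most $1+6M\kappa\log(18L)$ such rounds.

\textbf{Type-II Trigger:} $6L\le c<6D$. Here $z^k(x)\in[6L,18D]$. By \eqref{chernoff} and \eqref{trigger}, \emph{every} agent visits $x$ at least $(c-3L)/4\ge c/8$ times during $I$. The round thus increases $z^k(x)$ by at least $c/(8\kappa)\ge z^k(x)/(24\kappa)$. Each triple accounts for at most $1+48\kappa\log(3D/L)$ such rounds.

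\textbf{Type-III Trigger:} $c\ge6D$. Let $U$ be the number of episodes each agent has played before the round. We show that $U$ itself grows. Since $L\le D\le c/6$, \eqref{drift} and \eqref{trigger} give
\[
|I|\,P^\star(x)\ge(c-L)/2-D\ge c/4.
\]
Since $c\ge2$, the definition of $c$ gives $\kappa c\le N^k(x)/M\le2\kappa c$. Some agent has therefore visited $x$ at most $2\kappa c$ times in the episodes $[U]$. Applying \eqref{drift}, and then \eqref{chernoff} for that agent, we get
\[
U\,P^\star(x)\le P_{[U]}(x)+D\le4\kappa c+L+D\le5\kappa c.
\]
The two displays together give $|I|\ge U/(20\kappa)$, whichever triple triggered the round. Moreover $U\ge N^k(x)/M\ge D\ge\Gamma/H\ge SA$, so $U\in[SA,T/H]$. Over all triples together, there are thus at most $1+40\kappa\log(T/(HSA))$ such rounds, and there are none if $T<HSA$.

There are $HSA$ triples, so the three counts add up to
\[
K\le O\left(MH^3SA\log L+H^3SA\log\frac DL+H^2\log\frac T{HSA}\right).
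\]
For $\delta=p/5$ we have $L=O(\iota_0)$. Since $\dmin\le H$ and $\iota\ge1$, we also have $D/L=O(MH^5SA/\dmin^2)$. The resulting term $H^3SA\log M$ is absorbed by the first term, which proves \eqref{newcost}. \qed

\section{Conclusion}

Both gap-dependent guarantees for FedQ-Hoeffding follow from the recursion \eqref{recursion}, which bounds the sum of the gaps played. The expectation of that sum is the expected regret. The same sum limits how far the agents drift from the optimal policy, and this makes the elapsed time grow geometrically in the late rounds. The argument saves a factor $H$ in the regret and removes $C_{st}$ from the communication cost. We do not claim that the remaining powers of $H$ are optimal.

\appendix
\bigskip
\noindent\textbf{Organization of the appendix.} Appendix~\ref{app:related} discusses earlier work. Appendix~\ref{app:key} proves Lemmas~\ref{lem:weights} and~\ref{lem:optimism}, and Appendix~\ref{app:visits} proves Lemma~\ref{lem:visits}.

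\section{Related Work}\label{app:related}

\textbf{Optimistic $Q$-Learning.} The learning rate, the identities for $\eta_i^t$ and the idea of a recursion that loses a factor $1+O(1/H)$ per step are due to \citet{jin2018}. \citet{bai2019} extended them to delayed policy updates.

\textbf{Suboptimality Gap.} \citet{yang2021} proved logarithmic regret for single-agent $Q$-learning by weighted error sums and peeling, and \citet{zhang2025a} follow that route. The identity $\mathbb E\,\mathrm{Regret}(T)=\mathbb E\,G$ is standard and appears in both. The idea of ignoring bonuses that fall below $\dmin/(2H)$, or below a fraction of the gap of the action played, comes from \citet{simchowitz2019}. It has been applied to model-free methods by \citet{cao2020}, \citet{xu2021}, \citet{sinclair2021} and, for sample complexity, \citet{zzj2021}. These works are the closest relatives of Lemma~\ref{lem:gaps}. They are built on the operator $y\mapsto y\,\mathbb I[y\ge\epsilon]$, where we use the convex map $y\mapsto(y-\epsilon_h)_+$. \citet{zhang2025c} proved a bound in terms of individual gaps for single-agent UCB-Hoeffding, and \citet{zhang2026} extended it to variance-based bonuses. The former has $H^5/\Delta(x)$ for each suboptimal triple, where Theorem~\ref{thm:regret} has $H^3/\Delta(x)$. It also distinguishes the minimum gaps of different steps, which we do not.

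\textbf{Federated RL.} Up to constants, the statement of Lemma~\ref{lem:optimism} is Lemma C.1 of \citet{zheng2024}; our proof of it is different. Lemma~\ref{lem:weights}(b) appears with $e^{3/H}$ and a similar proof in \citet{zhang2025a}. From that paper we also take the classification of rounds by their trigger, the arguments for Types I and II, and the plan of comparing visits with those of the optimal policy. Our Type-III argument replaces their lemma on simultaneous growth over states, which is where $C_{st}$ enters their bound. The coupling in Appendix~\ref{app:visits} is a standard first-mistake argument; see, for example, \citet{ross2010}.

\section{Proofs of the Key Lemmas}\label{app:key}

\subsection{Proof of Lemma~\ref{lem:weights}}

Property (a) survives replacing a block of consecutive entries by their mean. So does (b), because the range of $k$ is the same for all visits $i$ of one round. It therefore suffices to prove both with $\eta_i^{N^k(x)}$ in place of $w_i^k$.

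(a) We have $\eta_{i+1}^N/\eta_i^N=1+H/i$ and $\eta_N^N=\eta_N\le(H+1)/N$. Also $\sum_{i=1}^N\eta_i^N=1-\prod_{t=1}^N(1-\eta_t)=1$.

(b) For $t>i$ we have $(t+H)\eta_i^t=(t-1)\eta_i^{t-1}$, that is, $H\eta_i^t=(t-1)\eta_i^{t-1}-t\eta_i^t$. Telescoping gives
\[
\sum_{t>i}\eta_i^t\le\frac{i\eta_i}{H}\le1+\frac1H.
\]
Let $k>k_i$ be a Case 2 round, and put $N=N^k(x)\ge i$. For $N<t\le N^{k+1}(x)$, \eqref{counts} gives
\[
\frac{\eta_i^N}{\eta_i^t}=\prod_{j=N}^{t-1}\Big(1+\frac{H+1}{j}\Big)\le\exp\Big(\frac{(H+1)\,n^k(x)}{N}\Big)\le e^{1/H}.
\]
These ranges of $t$ have $n^k(x)$ elements each and are disjoint. Hence $\sum_kn^k(x)\,\eta_i^{N^k(x)}\le e^{1/H}\sum_{t>i}\eta_i^t\le e^{2/H}$. \qed

\subsection{Proof of Lemma~\ref{lem:optimism}}

We use the Azuma--Hoeffding inequality \citep{hoeffding1963,azuma1967}: a sum of $\ell$ martingale differences, each lying in a fixed interval of length $H$, exceeds $y>0$ in absolute value with probability at most $2\exp(-2y^2/(\ell H^2))$.

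Let $\xi_i=V_{h+1}^\star(s_i')-\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,a)}V_{h+1}^\star(s')$ be the noise of the $i$-th visit to $x$. Subtracting the Bellman equation from \eqref{unroll} gives
\begin{equation}\label{error}
Q^k(x)-Q^\star(x)=\sum_{i=1}^Nw_i^k\big(V_{h+1}^{k_i}-V_{h+1}^\star\big)(s_i')+\sum_{i=1}^Nw_i^k\xi_i+\sum_{i=1}^N\eta_i^Nb_i.
\end{equation}

\emph{Unweighted noise.} Label each visit by its pair (round, agent), and order labels lexicographically. Fix $x$ and a label. List, in chronological order, the visits to $x$ that have this label or a larger one. Whether a visit joins the list is known before its next state is drawn. The noises along the list, padded with zeros after it ends, are therefore martingale differences in a fixed interval of length $H$. The first $\ell$ of them sum to more than $H\sqrt{2\ell\iota}$ in absolute value with probability at most $2e^{-4\iota}$.

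Let $\mathcal G$ be the event that this happens for no triple, label and length $\ell$. Round indices, agent indices and lengths are all at most $T_1$, so $\mathcal G$ fails with probability at most $2SAHT_1^3e^{-4\iota}\le\delta$.

\emph{Weighted noise.} Put $w_0^k=0$ and $\alpha_j=w_j^k-w_{j-1}^k$ for $j\in[N]$. By Lemma~\ref{lem:weights}(a),
\[
\alpha_j\ge0,\qquad\sum_j\alpha_j=w_N^k\le\frac{2H}{N},\qquad\sum_j\alpha_j(N-j+1)=\sum_iw_i^k=1.
\]
Visits with the same label have the same weight, because a label has at most one visit in Case 1 and the weights are constant over a Case 2 round. So if $\alpha_j>0$, then visit $j$ is the first with its label. The visits $j,\dots,N$ are then, in some order, the first $N-j+1$ entries of that label's list, since all its other entries come from round $k$ or later. On $\mathcal G$, summation by parts and the Cauchy--Schwarz inequality give
\[
\Big|\sum_{i=1}^Nw_i^k\xi_i\Big|=\Big|\sum_{j=1}^N\alpha_j\sum_{i=j}^N\xi_i\Big|
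\le H\sqrt{2\iota}\sum_{j=1}^N\alpha_j\sqrt{N-j+1}\le H\sqrt{2\iota}\sqrt{\frac{2H}{N}}\le b_N.
\]

\emph{Bonus and optimism.} The weights $\eta_i^N$ increase in $i$ and sum to $1$, while $b_i$ decreases. Using Chebyshev's sum inequality for the middle step,
\[
b_N\le\sum_{i=1}^N\eta_i^Nb_i\le\frac1N\sum_{i=1}^Nb_i\le2b_N.
\]
On $\mathcal G$, the last two sums in \eqref{error} thus add up to a number in $[0,3b_N]$. This proves the upper bound.

It also shows that if $V_{h+1}^k\ge V_{h+1}^\star$ for all $k$, then $Q_h^k\ge Q_h^\star$ for all $k$; for unvisited triples this holds because $Q^k(x)=H$. Then $V_h^k\ge V_h^\star$ for all $k$. Backward induction from $V_{H+1}^k=V_{H+1}^\star=0$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:visits}}\label{app:visits}

\emph{Concentration.} Fix an agent and one of the following $SAH+1$ properties of an episode: it visits a given triple, or it contains a suboptimal action. Let $X_u$ indicate that the agent's $u$-th episode has the property, and let $P_u$ be the mean of $X_u$ given the first $u-1$ episodes of all agents. Set both to zero after the algorithm stops, and write $X_I$ and $P_I$ for their sums over $I$.

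The conditional mean of $e^{\lambda X_u}$ is $1+(e^\lambda-1)P_u\le\exp((e^\lambda-1)P_u)$. For a fixed interval $I$, it follows that $\mathbb E\exp(\lambda X_I-(e^\lambda-1)P_I)\le1$. By Markov's inequality with $\lambda=\pm1$, each of the bounds
\[
X_I\le(e-1)P_I+3\iota,\qquad(1-e^{-1})P_I\le X_I+3\iota
\]
fails with probability at most $e^{-3\iota}$. They imply $X_I\le2P_I+L$ and $P_I\le2X_I+L$. Over all agents, properties and intervals with endpoints at most $T_1$, the total failure probability is at most $2(SAH+1)MT_1^2e^{-3\iota}\le\delta$. This proves \eqref{chernoff}.

\emph{Comparison with $\pi^\star$.} Assume that $\mathcal G$ holds as well. Let $q_u$ be the conditional probability that an agent's $u$-th episode contains a suboptimal action. Each such episode adds at least $\dmin$ to $G$, so by Lemma~\ref{lem:gaps} an agent has at most $\Gamma/\dmin$ of them. The bound just proved gives $\sum_uq_u\le2\Gamma/\dmin+L=D$.

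It remains to show that $|P_u(x)-P^\star(x)|\le q_u$. Run the policy of episode $u$ and $\pi^\star$ from the same random initial state, with the same transitions for as long as their actions agree. If they ever disagree, they first do so at a pair $(s,h)$ that $\pi^\star$ visits with positive probability. By Definition~\ref{def:gmdp}(b), the action of $\pi^\star$ is the only optimal one there, so the other action is suboptimal. The two trajectories therefore differ with probability at most $q_u$, which gives $|P_u(x)-P^\star(x)|\le q_u$. Summing over $u\in I$ proves \eqref{drift}. \qed

\end{document}
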